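\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbb V}
\newcommand{\Hs}{\mathbb H}
\newcommand{\B}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Solv}{\mathcal R}
\newcommand{\Rlin}{\mathcal R_{\rm lin}}
\newcommand{\bg}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\D}{{\rm D}}
\newcommand{\VOP}{(\mathcal P)}
\newcommand{\CQ}{(\mathcal{CQ})}
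\newcommand{\MR}{(\mathcal{MR})}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{On efficiency conditions for vector optimization problems with uncertain constraints in non-solid cones:\\ a covariance criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector optimization problems are studied in which a constraint $g(\omega,x)\in C$ must hold for all $\omega$ in a bounded subset $\Omega$ of a Banach space. The mapping $g$ is affine in $\omega$ and $C^1$ in $x$, and the closed convex cone $C$ is generating but may have empty interior. For Hilbert decision spaces, all first-order constraint qualifications are determined at points where the linearized feasible region is not a singleton. The value and the derivative of $g$ guarantee the multiplier rule if and only if a robust Robinson condition holds and either $C$ has interior points or $\Omega$ lies in the covariance ellipsoid of a boundedly supported probability measure on the bidual space. For ellipsoidal uncertainty and any generating cone without interior in a uniformly convex space, the robust Robinson condition is a constraint qualification exactly when the semi-axes are square summable. For generating cones in Hilbert spaces, it guarantees exact penalization by the worst-case residual exactly when $C$ has interior points or the closed convex hull of $\Omega$ is a polytope.
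\end{abstract}

\noindent{\bf Keywords.} Vector optimization; robust counterpart; cone with empty interior; constraint qualification; exact penalization; $2$-summing operator.

\section{Introduction}

The object of this paper is the problem
\[
 {\rm Min}_K f(x)\ \hbox{ with $x\in S$ subject to }\ g(\omega,x)\in C\quad\forall\omega\in\Omega. \leqno\VOP
\]
The decision space $\X$, the criteria space $\Y$ and the constraint space $\Z$ are real Banach spaces. The set $S\subseteq\X$ is closed and convex, $K\subsetneq\Y$ is a closed convex cone with $\inte K\ne\varnothing$, and $C\subseteq\Z$ is a closed convex cone. The elements of the uncertainty set $\Omega$ are called scenarios. With $G(x)=g(\Omega,x)$, the feasible region is
\[
 \Solv=\{x\in S:\ G(x)\subseteq C\}.
\]
A point $\bar x\in\Solv$ is a local weakly efficient (w-eff.) solution if no $x\in\Solv$ near $\bar x$ satisfies $f(x)\in f(\bar x)-\inte K$.

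Imposing the constraint in every scenario is the robust approach of Ben-Tal and Nemirovski \cite{BenNem98}. Its appeal is that no probability distribution has to be known. Uderzo \cite{Uder21} derived necessary conditions for weak efficiency with no structure on $\Omega$, by two methods. The first penalizes the worst-case residual
\[
 \nu(x)=\sup_{\omega\in\Omega}\dist(g(\omega,x),C).
\]
The second approximates the contingent cone to $\Solv$, and yields a multiplier rule when $G$ is approximated by a polytope of linear operators. Both rest on the metric $C$-increase property of \cite{Uder19}, as does the later work \cite{Uder24}.

That property forces $C$ to be solid, that is, to have interior points (Remark \ref{rem:incr}). It therefore excludes the positive cones of infinite-dimensional $L^p$ spaces, $p<\infty$, and the cone of positive Hilbert--Schmidt operators on $\ell^2$. Solid cones are also the usual setting of other multiplier rules with infinitely many scenarios, which treat scalar inequalities \cite{ChKoYa19,Chuo16,MorNgh13}, finite-dimensional cones \cite{OkHaFu12}, or spaces of continuous functions \cite{GeiHen23}. In robust duality theory solidity can be traded for closedness conditions \cite{DGLV18}. By contrast, for a single scenario Robinson's condition gives a multiplier rule for nonconvex problems and arbitrary closed convex cones \cite{Robi76,ZowKur79}. The question is how much uncertainty this theory can bear when $C$ is not solid.

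Some restriction is needed. Let $C=\ell^2_+$, let $\Omega\subset\ell^2$ be the compact ellipsoid with semi-axes $j^{-1/2}$ along the coordinate directions, and minimize $s$ over the pairs $(s,u)\in\R\times\ell^2$ such that
\[
 u+s^2\omega\in C\quad\forall\omega\in\Omega.
\]
The linearized constraint at the origin is just $u\in C$, which is regular and free of uncertainty. Yet feasibility means $u_j\ge s^2j^{-1/2}$ for all $j$, and this forces $s=0$. So the origin is a solution at which the multiplier rule fails.

The present paper finds the exact restriction. It is assumed throughout that $C$ is generating ($C-C=\Z$), that $\Omega$ is a bounded subset of a Banach space $\W$, and that $g$ is affine in $\omega$ and $C^1$ in $x$. Lipschitz dependence on $\omega$ is covered by a suitable choice of $\W$. The nonsmooth constraints admitted in \cite{Uder21} are not considered. Call $\Omega$ \emph{covariance bounded} if
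\begin{equation}\label{eq:cov}
 \sup_{\omega\in\Omega}\langle w^*,\omega\rangle^2\le\kappa^2\int\langle\xi,w^*\rangle^2\,dP(\xi)\quad\forall w^*\in\W^*
\end{equation}
for some $\kappa\ge0$ and some Radon probability measure $P$ on the weak${}^*$ compact unit ball of $\W^{**}$.

The main result, Theorem \ref{thm:main}, concerns a Hilbert decision space and a feasible point $\bar x$ at which the linearized feasible region is not a singleton. It states that \emph{the value and the derivative of $g$ at $\bar x$ guarantee the multiplier rule if and only if a robust Robinson condition $\CQ$ holds and either $C$ is solid or $\Omega$ is covariance bounded}. When both alternatives fail, no first-order constraint qualification of any kind exists at such a point. The condition on $\Omega$ does not depend on the shape of the cone. So, although the robust approach presupposes no probability distribution, without interior points its first-order theory requires one whose variance controls the worst case.

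Two further results complete the picture. For ellipsoids and non-solid cones in uniformly convex spaces, $\CQ$ is a constraint qualification on all Banach decision spaces exactly when the semi-axes are square summable (Corollary \ref{cor:final}). For cones in Hilbert spaces, $\CQ$ guarantees exact penalization by $\nu$ exactly when $C$ is solid or $\cl\conv\Omega$ is a polytope (Theorem \ref{thm:poly}). If such a cone is not solid and the dependence on $\omega$ is Lipschitz, the critical box dimension of a compact $\Omega$ is two, and in dimension $\Delta<2$ the critical power of $\nu$ is $1-\Delta/2$ (Theorem \ref{thm:lip}).

The proofs combine Robinson's stability theorem with tools from Banach space theory. The link between order bounded operators into $L^p$ and $p$-summing adjoints is due to Schwartz and Kwapie\'n (see \cite{Kwap70}, \cite[Chapter 5]{DiJaTo95} and \cite[Chapter IV]{Scha74}). For the standard cones of $L^2$ and $L^p$, Theorems \ref{thm:comp} and \ref{thm:ell} essentially restate that theory. What is added here is that no lattice structure is needed, and that the existence of a single qualified constraint on a Hilbert space already forces \eqref{eq:cov} when $C$ is not solid.

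Section \ref{sec:2} fixes the model and recalls the tools. Section \ref{sec:3} determines when the affine images of $\Omega$ can be translated into $C$. Section \ref{sec:4} applies this to penalization, and Section \ref{sec:5} to tangential approximations and multiplier rules.

As to notation, $\B$ is the closed unit ball and ${\rm B}(x,r)=x+r\B$. The excess of $F$ over $C$ is $\exc(F,C)=\sup_{z\in F}\dist(z,C)$. The space of bounded linear operators is $\Lin(\cdot,\cdot)$, and Hilbert spaces are identified with their duals. For a cone $Q$, the set of continuous functionals nonnegative on $Q$ is $Q^\oplus$, and $Q^\ominus=-Q^\oplus$. The contingent cone and the normal cone of convex analysis are ${\rm T}(\cdot\,;\bar x)$ and ${\rm N}(\cdot\,;\bar x)$. The unit vectors of $\ell^2$ are $\be_j$, and $|F|$ is the cardinality of $F$.

\section{The model and some basic tools}\label{sec:2}

From now on $C$ is generating and $\Omega\subseteq\W$ is nonempty and bounded. Let $\A$ be the Banach space of mappings $b(\omega)=b_0+T\omega$, where $b_0\in\Z$ and $T\in\Lin(\W,\Z)$, with norm $\|b_0\|+\|T\|$. Elements of $\Z$ are identified with constant mappings. The set
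\[
 \A_+=\{b\in\A:\ b(\Omega)\subseteq C\}
\]
is a closed convex cone. A \emph{constraint} is a $C^1$ mapping $\bg:\X\to\A$, and $g(\omega,x)=\bg(x)(\omega)$. Thus $\Solv=S\cap\bg^{-1}(\A_+)$.

\begin{remark}\label{rem:model}
The space $\W$ specifies how the data may depend on the scenario.

(i) A set $\Omega$ without structure can be identified with the unit vectors of $\W=\ell^1(\Omega)$. Then $\A$ induces all bounded mappings from $\Omega$ to $\Z$.

(ii) A compact metric space $\Omega$ with base point $\omega_0$ embeds in its Lipschitz-free space $\W$. Then $\A$ is the space of all Lipschitz mappings from $\Omega$ to $\Z$, with norm $\|b(\omega_0)\|+{\rm Lip}(b)$ (see \cite[Chapter 3]{Weav18}).
\end{remark}

Given $\bar x\in\Solv$, put $\Lambda_\omega=\D_xg(\omega,\bar x)$ and
\[
 \ba(x)=\bg(\bar x)+\D\bg(\bar x)(x-\bar x),\qquad \Rlin=S\cap\ba^{-1}(\A_+).
\]
The \emph{robust Robinson condition} at $\bar x$ is
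\[
 0\in\inte\{z\in\Z:\ \exists x\in S\ \ \forall\omega\in\Omega,\ \ g(\omega,\bar x)+\Lambda_\omega(x-\bar x)-z\in C\}. \leqno\CQ
\]
For one scenario this is Robinson's condition. For a solid cone it is a uniform Slater condition for the linearized system.

\begin{remark}\label{rem:incr}
Suppose that $G$ is metrically $C$-increasing around $\bar x\in\Solv$ relative to $S$, as in \cite{Uder21}. Then there is $\alpha>1$ such that, for each small $r>0$, some $x_r\in S\cap{\rm B}(\bar x,r)$ satisfies $\exc(G(x_r)+\alpha r\B,C)\le r$. Every unit $z^*\in C^\oplus$ is therefore at least $(\alpha-1)r$ on $G(x_r)$, so $G(x_r)+(\alpha-1)r\B\subseteq C$. Hence $C$ is solid. Since $\|\bg(x_r)-\ba(x_r)\|=o(r)$, condition $\CQ$ holds too.
\end{remark}

The following statement combines the Robinson--Ursescu theorem and Robinson's stability theorem.

\begin{proposition}[\cite{Robi76}; {\cite[Section 2.3]{BonSha00}}]\label{pro:rob}
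Let $\V$ be a Banach space, $Q\subseteq\V$ a closed convex cone and $\varphi:\X\to\V$ a $C^1$ mapping, with linearization $\varphi_0$ at $\bar x\in S\cap\varphi^{-1}(Q)$. Suppose that $\bigcup_{t>0}t(\varphi_0(S)-Q)=\V$. Then:

(i) $0\in\inte[\varphi_0(S\cap{\rm B}(\bar x,1))-Q]$;

(ii) there is $\tau>0$ such that $\dist(x,S\cap\varphi^{-1}(Q))\le\tau\dist(\varphi(x),Q)$ for all $x\in S$ near $\bar x$.
\end{proposition}

In particular, if $A\in\Lin(\X,\V)$ and $A\X-Q=\V$, there is $m>0$ such that
\begin{equation}\label{eq:open}
 \forall v\in\V\ \ \exists x\in\X:\quad Ax-v\in Q,\quad\|x\|\le m\|v\|.
\end{equation}
As $C$ is generating, this applies to $u\mapsto(u,u)$ and $Q=C\times C$. It gives $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
 \forall z\in\Z\ \ \exists u\in C:\quad u\pm z\in C,\quad\|u\|\le\gamma\|z\|.
\end{equation}
Here $|\langle z^*,z\rangle|\le\langle z^*,u\rangle$ for all $z^*\in C^\oplus$. Consequently,
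\begin{equation}\label{eq:normal}
 \Big\|\sum_it_iz_i^*\Big\|\le\gamma\Big\|\sum_is_iz_i^*\Big\|\quad\hbox{whenever }z_i^*\in C^\oplus\hbox{ and }|t_i|\le s_i.
\end{equation}

For a nonempty set $F\subseteq\Z$ define
\[
 \rho(F)=\inf\{\|u\|:\ F+u\subseteq C\}\in[0,+\infty].
\]
The excess allows each point of $F$ its own correction, whereas $\rho$ asks for a common one. The function $\rho$ is monotone, subadditive and positively homogeneous, and it does not change on passing to the closed convex hull. For $b\in\A$ write $\rho(b)=\rho(b(\Omega))$ and $\exc(b)=\exc(b(\Omega),C)$.

\begin{lemma}\label{lem:dual}
For $z_1,\dots,z_N\in\Z$,
\[
 \rho(\{z_1,\dots,z_N\})=\max\Big\{-\sum_i\langle z_i^*,z_i\rangle:\ z_i^*\in C^\oplus,\ \Big\|\sum_iz_i^*\Big\|\le1\Big\}.
\]
\end{lemma}

\begin{proof}
If $z_i+u\in C$ for all $i$, then $-\sum_i\langle z_i^*,z_i\rangle\le\langle\sum_iz_i^*,u\rangle\le\|u\|$. Conversely, the left-hand side is a sublinear function on $\Z^N$, bounded by $\gamma\sum_i\|z_i\|$. By the Hahn--Banach theorem it has a continuous linear minorant $(-z_1^*,\dots,-z_N^*)$ which is exact at the given point. Testing on $C^N$ gives $z_i^*\in C^\oplus$. Testing on $(-u,\dots,-u)$ gives $\|\sum_iz_i^*\|\le1$.
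\end{proof}

The absence of interior points will be used through the next lemma.

\begin{lemma}\label{lem:null}
Suppose that $C$ is not solid, and let $\epsilon>0$.

(i) For every finite $F\subset\Z$ there is a unit $z^*\in C^\oplus$ with $|\langle z^*,z\rangle|<\epsilon$ for all $z\in F$.

(ii) Let $\Hs$ be a Hilbert space and let $\mathcal F\subset\Lin(\Hs,\Z)$ be finite. For every $N$ there are unit $z_1^*,\dots,z_N^*\in C^\oplus$ with $|\langle A^*z_i^*,B^*z_j^*\rangle|<\epsilon$ for all $i\ne j$ and $A,B\in\mathcal F$.
\end{lemma}

\begin{proof}
(i) Adding the vectors given by \eqref{eq:gamma} yields $u$ with $u\pm z\in C$ for all $z\in F$. Some point of $u+\epsilon\B$ lies outside $C$, so some unit $z^*\in C^\oplus$ is negative at that point. Hence $|\langle z^*,z\rangle|\le\langle z^*,u\rangle<\epsilon$ for $z\in F$.

(ii) Choose $z_i^*$ inductively, applying (i) to $F=\{AB^*z_j^*:\ j<i,\ A,B\in\mathcal F\}$.
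\end{proof}

Two classical results are needed. The first is Pietsch's domination theorem \cite[2.12]{DiJaTo95}, applied to the restriction operator from $\W^*$ to $\ell^\infty(\Omega)$. The second is the little Grothendieck theorem \cite[Section 5]{Pisi12}, with the constant enlarged so that the weights can be taken positive.

\begin{proposition}\label{pro:PG}
(i) $\Omega$ is covariance bounded with constant $\kappa$ if and only if
\[
 \Big(\sum_i\langle w_i^*,\omega_i\rangle^2\Big)^{1/2}\le\kappa\sup_{\|t\|_2\le1}\Big\|\sum_it_iw_i^*\Big\|
\]
for all finite families $\omega_i\in\Omega$ and $w_i^*\in\W^*$.

(ii) For every linear operator $V$ from $(\R^N,\|\cdot\|_\infty)$ to a Hilbert space there are $p_i>0$, with $\sum_ip_i^2=1$, such that $\|Vt\|\le2\|V\|(\sum_ip_i^2t_i^2)^{1/2}$ for all $t\in\R^N$.
\end{proposition}

\begin{remark}\label{rem:cov}
The measure in \eqref{eq:cov} can be symmetrized, so that the integral is a variance. It need not be carried by $\Omega$. Bounded finite-dimensional sets are covariance bounded. For a bounded positive sequence $\alpha=(\alpha_j)$, the ellipsoid
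\[
 \Omega_\alpha=\{(\alpha_js_j)_j:\ \|s\|_2\le1\}\subset\W=\ell^2
\]
is covariance bounded if and only if $\alpha\in\ell^2$. For sufficiency take the law of $(\pm\alpha_j)_j/\|\alpha\|_2$ with independent signs. For necessity apply Proposition \ref{pro:PG}(i) to the coordinate functionals. The same test shows that the set of Remark \ref{rem:model}(i) is covariance bounded only if it is finite.
\end{remark}

\section{Compatibility of uncertainty sets and cones}\label{sec:3}

\begin{definition}[Compatible pair]
The pair $(\Omega,C)$ is \emph{compatible} if $\rho(b)<\infty$ for all $b\in\A$, that is, if $\Z-\A_+=\A$.
\end{definition}

For a compatible pair, \eqref{eq:open} provides $M>0$ with
\begin{equation}\label{eq:M}
 \rho(b)\le M\|b\|\quad\forall b\in\A.
\end{equation}
Note that if $\Omega$ has two points, compatibility by itself forces $C$ to be generating. Indeed, one can choose $b$ taking the values $0$ and $z$ on $\Omega$, and then $z=(z+u)-u\in C-C$.

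\begin{definition}[Hilbertian cone]
The cone $C$ is \emph{Hilbertian} if $A\Hs-C=\Z$ for some Hilbert space $\Hs$ and some $A\in\Lin(\Hs,\Z)$.
\end{definition}

Every cone in a Hilbert space is Hilbertian. It will be seen in Section \ref{sec:5} that so is every cone for which $\CQ$ holds on a Hilbert decision space. If $m$ is the constant in \eqref{eq:open} for $A$ and $C$, then
\begin{equation}\label{eq:lower}
 \|z^*\|\le m\|A^*z^*\|\quad\forall z^*\in C^\oplus,
\end{equation}
because $Ah-z\in C$ implies $\langle z^*,z\rangle\le\langle A^*z^*,h\rangle$.

\begin{lemma}\label{lem:hilb}
Let $C$ be generating and Hilbertian. There are constants $c_1,c_2>0$ such that:

(i) if $z_1^*,\dots,z_N^*\in C^\oplus$ and $\|\sum_iz_i^*\|\le1$, there are $p_i>0$ with $\sum_ip_i^2=1$ and
\[
 \Big\|\sum_it_iz_i^*\Big\|\le c_1\Big(\sum_ip_i^2t_i^2\Big)^{1/2}\quad\forall t\in\R^N;
\]

(ii) $\rho(F)\le c_1|F|^{1/2}\exc(F,C)$ for every nonempty finite $F\subset\Z$;

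(iii) if $C$ is not solid, then for every $n$ there are unit $z_1^*,\dots,z_n^*\in C^\oplus$ with $\|\sum_{i\in I}z_i^*\|\le c_2|I|^{1/2}$ for all $I\subseteq\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:normal}, the operator $Vt=\sum_it_iA^*z_i^*$ has norm at most $\gamma\|A\|$ on $(\R^N,\|\cdot\|_\infty)$. Take the weights given by Proposition \ref{pro:PG}(ii). By \eqref{eq:normal} and \eqref{eq:lower},
\[
 \Big\|\sum_it_iz_i^*\Big\|\le\gamma m\Big\|\sum_i|t_i|A^*z_i^*\Big\|\le2\gamma^2m\|A\|\Big(\sum_ip_i^2t_i^2\Big)^{1/2}.
\]

(ii) In the situation of (i), $\sum_i\|z_i^*\|\le c_1\sum_ip_i\le c_1\sqrt N$. Now use Lemma \ref{lem:dual} and the inequality $-\langle z_i^*,z\rangle\le\|z_i^*\|\dist(z,C)$.

(iii) Apply Lemma \ref{lem:null}(ii) with $\mathcal F=\{A\}$ and $\epsilon=1/n$. Then $\|\sum_{i\in I}A^*z_i^*\|^2\le(\|A\|^2+1)|I|$, and \eqref{eq:lower} gives the claim.
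\end{proof}

The next proposition is the key to the negative half of the main theorem. In it the majorants $Lh$ may depend on the scenario in any way allowed by $\A$. It is only required that they be parametrized linearly by a Hilbert space.

\begin{proposition}\label{pro:nec}
Let $\Hs$ be a Hilbert space and $L\in\Lin(\Hs,\A)$. Suppose that:

(i) $C$ is generating and not solid;

(ii) $L\Hs-\A_+=\A$.

\noindent Then $\Omega$ is covariance bounded.
\end{proposition}

\begin{proof}
Let $m$ be the constant in \eqref{eq:open} for $L$ and $\A_+$. Put $L_\omega h=(Lh)(\omega)$ and $\beta=\sup_{\omega\in\Omega}\|L_\omega\|<\infty$. Fix $\omega_0\in\Omega$ and let $A=L_{\omega_0}$. Applying \eqref{eq:open} to constant mappings shows that $A$ satisfies \eqref{eq:lower} with this $m$.

Take $\omega_1,\dots,\omega_N\in\Omega$ and $w_1^*,\dots,w_N^*\in\W^*$ with $\|\sum_it_iw_i^*\|\le\|t\|_2$ for all $t$. Equivalently,
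\begin{equation}\label{eq:weak2}
 \sum_i\langle w_i^*,\omega\rangle^2\le\|\omega\|^2\quad\forall\omega\in\W.
\end{equation}
After changing the signs of some $w_i^*$, one may assume that $s_i=\langle w_i^*,\omega_i\rangle\ge0$. By Proposition \ref{pro:PG}(i), it suffices to show that $\|s\|_2\le m^2\beta^2$.

Given $\epsilon>0$, choose $z_1^*,\dots,z_N^*$ by Lemma \ref{lem:null}(ii) for $\mathcal F=\{A,L_{\omega_1},\dots,L_{\omega_N}\}$. Put $h_i=A^*z_i^*/\|A^*z_i^*\|^2$. By \eqref{eq:lower},
\[
 \|h_i\|\le m,\quad\langle z_i^*,Ah_i\rangle=1,\quad|\langle z_i^*,Ah_j\rangle|\le m^2\epsilon,\quad|\langle h_i,h_j\rangle|\le m^4\epsilon\quad(i\ne j).
\]
Define $b\in\A$ by $b(\omega)=\sum_j\langle w_j^*,\omega\rangle Ah_j$. In view of \eqref{eq:weak2},
\[
 \|b\|\le\beta(m^2+Nm^4\epsilon)^{1/2}.
\]
There is $h\in\Hs$ with $Lh-b\in\A_+$ and $\|h\|\le m\|b\|$. Since $s_iz_i^*\in C^\oplus$,
\[
 \sum_is_i\langle z_i^*,b(\omega_i)\rangle\le\Big\langle\sum_is_iL_{\omega_i}^*z_i^*,h\Big\rangle\le(\beta^2+N\epsilon)^{1/2}\,\|s\|_2\,m\|b\|.
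\]
The left-hand side differs from $\|s\|_2^2$ by at most $m^2\epsilon\sum_{i\ne j}s_i|\langle w_j^*,\omega_i\rangle|$. Letting $\epsilon\downarrow0$ gives $\|s\|_2^2\le m^2\beta^2\|s\|_2$, as required.
\end{proof}

\begin{theorem}[Covariance criterion]\label{thm:comp}
Let $C$ be generating and Hilbertian, and let $\Omega\subseteq\W$ be bounded. Then $(\Omega,C)$ is compatible if and only if $C$ is solid or $\Omega$ is covariance bounded.
\end{theorem}

\begin{proof}
If $C$ is solid, every bounded set has a translate in $C$, so the pair is compatible.

Suppose that $\Omega$ is covariance bounded with constant $\kappa$. It is enough to show that $\rho(T\Omega)<\infty$ for $T\in\Lin(\W,\Z)$. Given $\omega_1,\dots,\omega_N\in\Omega$, let $(z_i^*)$ attain the maximum in Lemma \ref{lem:dual} for the points $T\omega_i$, and let $(p_i)$ be as in Lemma \ref{lem:hilb}(i). The functionals $w_i^*=T^*z_i^*/p_i$ satisfy $\|\sum_it_iw_i^*\|\le c_1\|T\|\|t\|_2$. By the Cauchy--Schwarz inequality and Proposition \ref{pro:PG}(i),
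\[
 \rho(\{T\omega_1,\dots,T\omega_N\})=-\sum_ip_i\langle w_i^*,\omega_i\rangle\le\kappa c_1\|T\|.
\]
By \eqref{eq:open}, the weakly compact sets
\[
 \{h\in\Hs:\ \|h\|\le m(\kappa c_1\|T\|+1),\ T\omega+Ah\in C\},\qquad\omega\in\Omega,
\]
thus have the finite intersection property. A common point $h$ satisfies $T\Omega+Ah\subseteq C$.

Conversely, suppose that the pair is compatible and $C$ is not solid. Let $Lh$ be the constant mapping $Ah$. Then $L\Hs-\A_+=\Z-\A_+=\A$, and Proposition \ref{pro:nec} applies.
\end{proof}

For ellipsoids the same answer holds well beyond Hilbertian cones. The proof uses the following known facts, where $\Av$ denotes the average over all signs $\varepsilon_j=\pm1$.

\smallskip
(F1) Khintchine's inequality: $\|t\|_2\le2\Av|\sum_j\varepsilon_jt_j|$ (see \cite[1.10]{DiJaTo95}).

(F2) For every $N$, a normalized weakly null sequence in a Banach space has $N$ terms $v_i$ such that $\|\sum_it_iv_i\|\le3\|\sum_is_iv_i\|$ whenever $|t_i|\le|s_i|$. This is the unconditionality of its Brunel--Sucheston spreading models (see \cite[Chapter I]{BeaLap84}).

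(F3) Let $\V$ be the dual of a uniformly convex space. There is $c_3>0$ such that, for every $n$ and every subspace $\V_0\subseteq\V$ of sufficiently large dimension, there are linear operators $J:\ell^2_n\to\V_0$ and $R:\V\to\ell^2_n$ with $RJ={\rm id}$, $\|J\|\le1$ and $\|R\|\le c_3$. This is a case of Pisier's theorem that spaces not containing $\ell^1_n$ uniformly are locally $\pi$-Euclidean (see \cite{Pisi82} and \cite[Chapter 19]{DiJaTo95}).

\begin{theorem}[Ellipsoidal uncertainty]\label{thm:ell}
Let $C$ be a generating cone in a Banach space $\Z$, and let $\Omega_\alpha\subset\ell^2$ be the ellipsoid of Remark \ref{rem:cov}.

(i) If $\alpha\in\ell^2$, then $(\Omega_\alpha,C)$ is compatible.

(ii) If $\Z$ is uniformly convex, $C$ is not solid and $(\Omega_\alpha,C)$ is compatible, then $\alpha\in\ell^2$.
\end{theorem}

\begin{proof}
For a finite set $I$ of indices put $\sigma_I=(\sum_{j\in I}\alpha_j^2)^{1/2}$ and $\zeta_\varepsilon=\sum_{j\in I}\varepsilon_j\alpha_j\be_j$. Then $\|\zeta_\varepsilon\|_2=\sigma_I$.

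(i) Let $T\in\Lin(\ell^2,\Z)$, and let $\Omega_I$ be the set of points of $\Omega_\alpha$ supported in $I$. Comparing support functions by means of (F1) gives
\[
 \Omega_I\subseteq\{\Av(\lambda_\varepsilon\zeta_\varepsilon):\ |\lambda_\varepsilon|\le2\hbox{ for all }\varepsilon\}.
\]
Choose $u_\varepsilon$ by \eqref{eq:gamma} for $z=T\zeta_\varepsilon$, and put $u_I=2\Av u_\varepsilon$. Then $T\Omega_I+u_I\subseteq C$ and $\|u_I\|\le2\gamma\|T\|\sigma_I$. Split the indices into consecutive finite blocks $I_k$ with $\sum_k\sigma_{I_k}<\infty$. Every point of $\Omega_\alpha$ is the sum of its restrictions to the blocks. As $C$ is closed, $T\Omega_\alpha+\sum_ku_{I_k}\subseteq C$.

(ii) The space $\Z$ is reflexive. By Lemma \ref{lem:null}(i), the origin is in the weak closure of the set of unit vectors of $C^\oplus$. Since this set is relatively weakly compact, it contains a weakly null sequence. Fix $n$ and let $I=\{1,\dots,n\}$. Choose terms $z_1^*,\dots,z_N^*$ as in (F2). They are linearly independent, so for large $N$ fact (F3) applies to their span and gives $J$ and $R$. By reflexivity $R=T^*$ for some $T:\ell^2_n\to\Z$. Extend $T$ by zero on the remaining coordinates.

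Write $J\be_j=\sum_it_{ij}z_i^*$, and define
\[
 s_i=\Big(\sum_{j\le n}\alpha_j^2t_{ij}^2\Big)^{1/2},\qquad\omega_i=-\frac1{s_i}\sum_{j\le n}\alpha_j^2t_{ij}\be_j\in\Omega_\alpha,
\]
with $\omega_i=0$ if $s_i=0$. Lemma \ref{lem:dual} and \eqref{eq:M} yield
\[
 \sigma_I^2=\sum_{j\le n}\alpha_j^2\langle RJ\be_j,\be_j\rangle=-\sum_is_i\langle z_i^*,T\omega_i\rangle\le Mc_3\Big\|\sum_is_iz_i^*\Big\|.
\]
By (F1), $s_i\le2\Av|\sum_j\varepsilon_j\alpha_jt_{ij}|$. Using (F2) twice, one obtains
\[
 \Big\|\sum_is_iz_i^*\Big\|\le6\Av\Big\|\sum_i\Big|\sum_j\varepsilon_j\alpha_jt_{ij}\Big|z_i^*\Big\|\le18\Av\|J\zeta_\varepsilon\|\le18\sigma_I.
\]
Hence $\sigma_I\le18Mc_3$ for every $n$.
\end{proof}

\section{Efficiency conditions via penalization}\label{sec:4}

Condition $\CQ$ involves only perturbations that are the same in all scenarios. Compatibility allows it to control scenario-dependent ones as well.

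\begin{proposition}\label{pro:eb}
With reference to $\VOP$, let $\bar x\in\Solv$. Suppose that $(\Omega,C)$ is compatible and $\CQ$ holds at $\bar x$. Then
\begin{equation}\label{eq:lifted}
 0\in\inte(\ba(S)-\A_+),
\end{equation}
and there is $\tau>0$ such that, for all $x\in S$ near $\bar x$,
\begin{equation}\label{eq:eb}
 \dist(x,\Solv)\le\tau\dist(\bg(x),\A_+)\le\tau\rho(G(x)).
\end{equation}
\end{proposition}

\begin{proof}
If $\|b\|$ is small, \eqref{eq:M} gives a small $u\in\Z$ with $u-b\in\A_+$. By $\CQ$ there is $x\in S$ with $\ba(x)-u\in\A_+$. Adding these gives $\ba(x)-b\in\A_+$, which proves \eqref{eq:lifted}. The first inequality in \eqref{eq:eb} follows from Proposition \ref{pro:rob}(ii), and the second from the definition of $\rho$.
\end{proof}

It remains to see when $\rho(G(x))$ can be replaced by the merit function $\nu(x)=\exc(G(x),C)$ of \cite{Uder21}, or by a power of it.

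\begin{definition}[Exact order]
A number $\theta\in(0,1]$ is an \emph{exact order} for $(\Omega,C)$ if the following holds for every problem $\VOP$ with this pair and with locally Lipschitz $f$, and for every $e\in\inte K$. Each local w-eff.\ solution satisfying $\CQ$ is, for some $\ell>0$, a local w-eff.\ solution to
\[
 {\rm Min}_K\,[f(x)+\ell\nu(x)^\theta e]\ \hbox{ subject to }x\in S.
\]
\end{definition}

\begin{lemma}\label{lem:order}
Let $C$ be generating and Hilbertian. Then $\theta\in(0,1]$ is an exact order if and only if there is $c>0$ such that
\begin{equation}\label{eq:theta}
 \rho(b)\le c\,\exc(b)^\theta\quad\hbox{for all $b\in\A$ with }\|b\|\le1.
\end{equation}
If \eqref{eq:theta} fails, there is a counterexample with a Hilbert decision space and a scalar criterion.
\end{lemma}

\begin{proof}
Assume \eqref{eq:theta}. Then the pair is compatible. Let $\bar x$ be a local w-eff.\ solution satisfying $\CQ$. Since $\bg$ is locally bounded, \eqref{eq:eb} gives $\tau'>0$ such that each $x\in S$ near $\bar x$ admits $x'\in\Solv$ with $\|x'-x\|\le\tau'\nu(x)^\theta$. The rest is the Clarke--Ye argument \cite{Ye12}. As $f$ is locally Lipschitz and $e\in\inte K$, there is $\ell$, independent of $x$, with $f(x')\in f(x)+\ell\nu(x)^\theta e-K$. So $f(x)+\ell\nu(x)^\theta e\in f(\bar x)-\inte K$ would give $f(x')\in f(\bar x)-\inte K$. This is impossible for $x$ near $\bar x$, because $x'\to\bar x$ as $x\to\bar x$.

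For the converse, take $\Y=\R$, $K=\R_+$, $e=1$, $S=\X$ and $\bar x=0$. Both constraints below satisfy $\CQ$, since $A\Hs-C=\Z$.

Suppose first that $\rho(b)=\infty$ for some $b$. On $\X=\R\times\Hs$ take $f(s,h)=s$ and $\bg(s,h)=Ah+s^{2k}b$, where $k$ is an integer with $2k\theta>1$. All feasible points have $s=0$, so the origin is a solution. But $s+\ell\nu(s,0)^\theta<0$ for small negative $s$, whatever $\ell$ is.

Suppose next that the pair is compatible and \eqref{eq:theta} fails. Choose $b_k$ with $\|b_k\|\le1$ and $\rho(b_k)>4^k\exc(b_k)^\theta$. On $\X=\ell^2\times\Hs$ take
\[
 \bg(s,h)=Ah+\sum_k2^{-k}s_kb_k,\qquad f=-\rho\circ\bg.
\]
By \eqref{eq:M} the function $f$ is Lipschitz, and it vanishes on $\Solv$. At the points $x_k=(\be_k/k,0)\to0$ one has $f(x_k)<-(2^k/k)\nu(x_k)^\theta$. So no $\ell$ works.
\end{proof}

\begin{theorem}[Exact penalization by the worst-case residual]\label{thm:poly}
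Let $C$ be generating and Hilbertian, and let $\Omega\subseteq\W$ be bounded. Then $1$ is an exact order for $(\Omega,C)$ if and only if $C$ is solid or $\cl\conv\Omega$ is a polytope.
\end{theorem}

\begin{proof}
For $\theta=1$, condition \eqref{eq:theta} says that $\rho(b)\le c\exc(b)$ on all of $\A$. If $C$ is solid, this holds with $c=\rho(\B)$. If $\cl\conv\Omega$ is a polytope, it follows from Lemma \ref{lem:hilb}(ii), applied to the images of the vertices.

Suppose that neither alternative holds, and fix $N\ge2$. There is a bounded linear operator $R$ from $\W$ to a finite-dimensional space such that $U=\cl\conv R\Omega$ has at least $N$ extreme points. Indeed, if $\Omega$ has finite-dimensional span, take $R$ injective on that span. Otherwise take $R$ injective on the span of $N$ linearly independent scenarios.

Choose pairwise disjoint open neighbourhoods $O_1,\dots,O_N$ of $N$ extreme points of $U$. The $i$th point is not in the compact set $\conv(U\setminus O_i)$, so an affine function is negative at that point and nonnegative on that set. Composing with $R$ and rescaling gives continuous affine functions $\phi_1,\dots,\phi_N$ on $\W$ with $\inf_\Omega\phi_i=-2$, at most one of which is negative at any scenario. Pick $\omega_i\in\Omega$ with $\phi_i(\omega_i)\le-1$, and let $\Gamma=\max_i\sup_\Omega|\phi_i|$.

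Now let $n\ge N$ and take $z_1^*,\dots,z_n^*$ as in Lemma \ref{lem:hilb}(iii). By \eqref{eq:gamma} there are $u_j\in C$ with $\|u_j\|\le2\gamma$ and $\langle z_j^*,u_j\rangle\ge1$. The $n^2$ numbers $\langle z_i^*,u_j\rangle$ are nonnegative, and their sum is at most $2\gamma c_2n^{3/2}$. Hence the average of $\sum_{i,j\in I,\,i\ne j}\langle z_i^*,u_j\rangle$ over the $N$-element sets $I$ is at most
\[
 \frac{N(N-1)}{n(n-1)}\,2\gamma c_2n^{3/2}.
\]
For large $n$ this is less than $1/\Gamma$. After relabelling, one may therefore assume that the sum for $I=\{1,\dots,N\}$ is at most $1/\Gamma$.

Let $b=\sum_{j\le N}\phi_ju_j$. At most one coefficient is negative at each scenario, so $\exc(b)\le4\gamma$. On the other hand, $-\sum_{i\le N}\langle z_i^*,b(\omega_i)\rangle\ge N-1$. Lemma \ref{lem:dual} then gives
\[
 \rho(b)\ge\frac{N-1}{c_2\sqrt N}.
\]
As $N$ is arbitrary, \eqref{eq:theta} fails for $\theta=1$.
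\end{proof}

\begin{remark}
Let $\Omega$ be the Euclidean unit ball of $\W=\R^n$, $n\ge2$. Then $4/(n+3)$ is an exact order for every generating Hilbertian cone. Indeed, for $\delta\le1$ the unit sphere has a $\sqrt\delta$-net $F$ with $O(\delta^{-(n-1)/2})$ points, and $\Omega\subseteq\conv F+\delta\Omega$. For $\|b\|\le1$, Lemma \ref{lem:hilb}(ii) and \eqref{eq:M} give
\[
 \rho(b)\le c\,\delta^{-(n-1)/4}\exc(b)+M\delta.
\]
If $\exc(b)>0$, the choice $\delta=\min\{1,\exc(b)^{4/(n+3)}\}$ yields \eqref{eq:theta}.

No larger order is exact for the positive cone of $L^2$ of the sphere with normalized measure. To see this, take $b(\omega)=1-\delta-\langle\omega,\cdot\rangle$. Then $\|b\|\le2$ and $\rho(b)=\delta$. The negative part of $b(\omega)$ is at most $\delta$ and is supported in a cap of measure $O(\delta^{(n-1)/2})$, so $\exc(b)=O(\delta^{(n+3)/4})$.
\end{remark}

For Lipschitz dependence on the scenario, the relevant quantity is the upper box dimension
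\[
 \Delta=\limsup_{\delta\downarrow0}\frac{\log N(\delta)}{\log(1/\delta)},
\]
where $N(\delta)$ is the least size of a $\delta$-net of $\Omega$. The upper estimate below is Kolmogorov's chaining argument (see \cite{Tala90}), with Lemma \ref{lem:hilb}(ii) in place of a moment inequality.

\begin{theorem}[Lipschitz uncertainty]\label{thm:lip}
Let $(\Omega,d)$ be a compact metric space, embedded as in Remark \ref{rem:model}(ii). Let $C$ be generating, Hilbertian and not solid.

(i) If $\Delta<2$, then $\Omega$ is covariance bounded. Every $\theta\in(0,1-\Delta/2)$ is an exact order, and no $\theta>1-\Delta/2$ is.

(ii) If $\Delta>2$, or if $\Omega$ is the Euclidean square $[0,1]^2$, then $\Omega$ is not covariance bounded and there is no exact order.
\end{theorem}

\begin{proof}
Below, $c$ denotes constants independent of $b$, $j$ and $k$. Let $0<\theta<1-\Delta/2$. For $k\ge0$ choose a $2^{-k}$-net $\Omega_k$ with $|\Omega_k|^{1/2}\le c2^{k(1-\theta)}$, and a nearest point mapping $\pi_k:\Omega\to\Omega_k$. Let $\|b\|\le1$ and $r=\exc(b)>0$, and fix $k$. By Lemma \ref{lem:hilb}(ii) there are $u$ and $u_j$, $j\ge k$, such that
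\[
 b(\Omega_k)+u\subseteq C,\qquad b(\omega)-b(\pi_j\omega)+u_j\in C\quad\forall\omega\in\Omega_{j+1},
\]
with $\|u\|\le c2^{k(1-\theta)}r$ and $\|u_j\|\le c2^{-j\theta}$. By induction, $b(\Omega_l)+u+\sum_{k\le j<l}u_j\subseteq C$ for all $l\ge k$. Letting $l\to\infty$ gives
\[
 \rho(b)\le c\,(2^{k(1-\theta)}r+2^{-k\theta}).
\]
If $r\le1$, choose $k$ with $r\le2^{-k}<2r$. Otherwise take $k=0$ and use $r\le1+{\rm diam}\,\Omega$. This proves \eqref{eq:theta}. So $\theta$ is an exact order, and $\Omega$ is covariance bounded by Theorem \ref{thm:comp}.

Next let $0<s<\Delta$. For arbitrarily small $\delta\in(0,1)$ there are $N\ge\delta^{-s}$ scenarios $\omega_i$ at mutual distance at least $2\delta$. Take $z_1^*,\dots,z_N^*$ as in Lemma \ref{lem:hilb}(iii), and unit vectors $v_i$ with $\langle z_i^*,v_i\rangle\ge1/2$. Put
\[
 b(\omega)=-\sum_i\max\{\delta-d(\omega,\omega_i),0\}\,v_i.
\]
At most one term is nonzero at each scenario, so $\|b\|\le3$ and $\exc(b)\le\delta$. By Lemma \ref{lem:dual},
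\[
 \rho(b)\ge\frac{N\delta}{2c_2\sqrt N}\ge\frac{\delta^{1-s/2}}{2c_2}.
\]
This contradicts \eqref{eq:theta} if $\theta>1-s/2$, and it contradicts \eqref{eq:M} if $s>2$. Together with Theorem \ref{thm:comp} and Lemma \ref{lem:order}, this proves all assertions except the one about the square.

For the square, take $\psi\in H^1(\R^2)$ with $\psi(\xi)\to+\infty$ as $\xi\to0$, for instance a cut-off of $\log\log(1/|\xi|)$. The mapping $b(\omega)=-\psi(\cdot-\omega)$ is Lipschitz into $L^2(\R^2)$. If $u+b(\omega)\ge0$ for all rational $\omega\in[0,1]^2$, then $u=+\infty$ almost everywhere on the square. So the square is not compatible with $L^2_+$. By Theorem \ref{thm:comp} it is not covariance bounded, and hence it is not compatible with $C$ either.
\end{proof}

\section{Efficiency conditions via tangential approximations}\label{sec:5}

In this section $f$ is Fr\'echet differentiable at the point $\bar x\in\Solv$ under consideration. The \emph{multiplier rule} holds at $\bar x$ if there are $y^*\in K^\oplus\setminus\{0\}$ and $\Phi\in\A_+^\ominus$ such that
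\[
 0\in\D f(\bar x)^*y^*+\D\bg(\bar x)^*\Phi+{\rm N}(S;\bar x),\qquad\langle\Phi,\bg(\bar x)\rangle=0. \leqno\MR
\]
For $x\in\Rlin$ it gives $\langle y^*,\D f(\bar x)(x-\bar x)\rangle\ge-\langle\Phi,\ba(x)\rangle\ge0$. So it implies the primal condition
\begin{equation}\label{eq:primal}
 \D f(\bar x)(x-\bar x)\notin-\inte K\quad\forall x\in\Rlin.
\end{equation}

\begin{remark}
By the bipolar theorem, $\A_+^\ominus$ is the weak${}^*$ closure of the convex cone of finite sums $b\mapsto\sum_i\langle z_i^*,b(\omega_i)\rangle$, with $\omega_i\in\Omega$ and $z_i^*\in C^\ominus$. If $\X$ is reflexive, Mazur's theorem therefore turns $\MR$ into the existence of finite families $(\omega_{i,n},z_{i,n}^*)_i$ such that
\[
 \dist\Big(-\D f(\bar x)^*y^*-\sum_i\Lambda_{\omega_{i,n}}^*z_{i,n}^*,\ {\rm N}(S;\bar x)\Big)\to0,\qquad\sum_i\langle z_{i,n}^*,g(\omega_{i,n},\bar x)\rangle\to0.
\]
This is the counterpart, for infinitely many operators, of the rule via fans in \cite{Uder21}. It still implies \eqref{eq:primal}. The counterexamples below violate \eqref{eq:primal}, so they apply to both forms.
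\end{remark}

\begin{theorem}[Multiplier rule for compatible pairs]\label{thm:mr}
Let $C$ be generating and $\Omega\subseteq\W$ bounded, all spaces being Banach spaces.

(i) Suppose that $(\Omega,C)$ is compatible and $\CQ$ holds at $\bar x\in\Solv$. Then ${\rm T}(\Solv;\bar x)={\rm T}(\Rlin;\bar x)$. If $\bar x$ is a local w-eff.\ solution to $\VOP$, then $\MR$ holds.

(ii) If $(\Omega,C)$ is not compatible, there is a problem on $\X=\R\times\Z$, with a linear criterion and a quadratic constraint, having a solution at which $\CQ$ holds and $\MR$ fails.
\end{theorem}

\begin{proof}
(i) Proposition \ref{pro:eb} applies both to $\bg$ and to $\ba$, and $\|\bg(x)-\ba(x)\|=o(\|x-\bar x\|)$. Hence each point $x$ of either of the sets $\Solv$ and $\Rlin$ is at distance $o(\|x-\bar x\|)$ from the other. So the contingent cones coincide.

Let $\bar x$ be a local w-eff.\ solution. Then $\D f(\bar x)v\notin-\inte K$ for all $v\in{\rm T}(\Solv;\bar x)$. As $\Rlin$ is convex, \eqref{eq:primal} follows. This means that the origin is not in the convex set
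\[
 \Sigma=\{(\D f(\bar x)(x-\bar x)+k,\ \ba(x)-q):\ x\in S,\ k\in\inte K,\ q\in\A_+\}\subseteq\Y\times\A.
\]
By \eqref{eq:lifted} and Proposition \ref{pro:rob}(i), the set $\ba(S\cap{\rm B}(\bar x,1))-\A_+$ contains a ball $\eta\B$. Thus $\Sigma\supseteq(te+\B)\times\eta\B$ for $e\in\inte K$ and large $t$. By separation, some nonzero $(y^*,\Phi)$ is nonnegative on $\Sigma$. Consequently $y^*\in K^\oplus$, $\Phi\in\A_+^\ominus$ and
\[
 \langle y^*,\D f(\bar x)(x-\bar x)\rangle+\langle\Phi,\ba(x)\rangle\ge0\quad\forall x\in S.
\]
Taking $x=\bar x$ and recalling that $\bg(\bar x)\in\A_+$ gives $\langle\Phi,\bg(\bar x)\rangle=0$. The last display is then the inclusion in $\MR$. Finally, $y^*=0$ would force $\Phi=0$ by \eqref{eq:lifted}.

(ii) Take $b$ with $\rho(b)=\infty$. Let $S=\X$, $K=\R_+$, $f(s,u)=s$ and $\bg(s,u)=u+s^2b$. Then $\Solv=\{0\}\times C$, so the origin is a solution, and $\CQ$ holds there. But the point $(-1,0)\in\Rlin$ violates \eqref{eq:primal}.
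\end{proof}

Part (ii) leaves open the possibility that some stronger condition on the derivative could replace $\CQ$. The main theorem rules this out for Hilbert decision spaces, whatever the constraint space is. Say that a constraint $\tilde\bg$ is \emph{tangent} to $\bg$ at $\bar x$ if it has the same value and the same derivative there, and write $\tilde\Solv=S\cap\tilde\bg^{-1}(\A_+)$. A first-order constraint qualification cannot distinguish between tangent constraints.

\begin{theorem}[Characterization of first-order constraint qualifications]\label{thm:main}
With reference to $\VOP$, let $\bg:\X\to\A$ be a $C^1$ constraint and let $\bar x\in\Solv$. Suppose that:

(i) $\X$ is a Hilbert space and $S$ is closed and convex;

(ii) $C$ is a generating cone in a Banach space $\Z$, and $\Omega\subseteq\W$ is bounded;

(iii) $\Rlin\ne\{\bar x\}$.

\noindent Then the following assertions are equivalent.

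(a) ${\rm T}(\tilde\Solv;\bar x)={\rm T}(\Rlin;\bar x)$ for every constraint $\tilde\bg$ tangent to $\bg$ at $\bar x$.

(b) For every such $\tilde\bg$ and all $\Y$, $K$ and $f$, with $f$ differentiable at $\bar x$, local weak efficiency of $\bar x$ over $\tilde\Solv$ implies $\MR$.

(c) $\CQ$ holds at $\bar x$, and either $C$ is solid or $\Omega$ is covariance bounded.

\noindent If (c) fails, there is a quadratic constraint tangent to $\bg$ at $\bar x$ whose only feasible point is $\bar x$.
\end{theorem}

\begin{proof}
On the Hilbert space $\Hs=\R\times\X$ define $L\in\Lin(\Hs,\A)$ by
\[
 L(t,v)=t\bg(\bar x)+\D\bg(\bar x)v.
\]
Note that $\ba(S)\subseteq L\Hs$.

Assume (c). Fix $\omega_0\in\Omega$ and put $Ah=(Lh)(\omega_0)$. By $\CQ$, the cone $A\Hs-C$ contains a neighbourhood of the origin, so it equals $\Z$. Thus $C$ is Hilbertian, and $(\Omega,C)$ is compatible by Theorem \ref{thm:comp}. Every tangent constraint satisfies $\CQ$ and has the same linearization. Hence Theorem \ref{thm:mr}(i) gives (a) and (b).

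Now assume that (c) fails, and consider the cone
\[
 \mathcal D=\bigcup_{t>0}t(\ba(S)-\A_+).
\]
Suppose that $\mathcal D=\A$. Then Proposition \ref{pro:rob}(i) gives \eqref{eq:lifted}, whose restriction to constant mappings is $\CQ$. Moreover $L\Hs-\A_+=\A$. By Proposition \ref{pro:nec}, either $C$ is solid or $\Omega$ is covariance bounded. So (c) holds, contrary to the assumption.

Hence there is $b\in\A\setminus\mathcal D$. The quadratic constraint
\[
 \tilde\bg(x)=\ba(x)-\|x-\bar x\|^2b
\]
is tangent to $\bg$ at $\bar x$. A point $x\in\tilde\Solv\setminus\{\bar x\}$ would give $b\in\|x-\bar x\|^{-2}(\ba(S)-\A_+)\subseteq\mathcal D$. Therefore $\tilde\Solv=\{\bar x\}$.

By (iii) there is $x_1\in\Rlin\setminus\{\bar x\}$. Since $x_1-\bar x\in{\rm T}(\Rlin;\bar x)$, assertion (a) fails. The point $\bar x$ minimizes $f(x)=-\langle x_1-\bar x,x\rangle$ over $\tilde\Solv$, while $x_1$ violates \eqref{eq:primal} for $K=\R_+$. So (b) fails as well.
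\end{proof}

\begin{remark}
Let $\Omega$ be an infinite set without structure, as in Remark \ref{rem:model}(i). It is not covariance bounded, so (c) requires $C$ to be solid. In the setting of Theorem \ref{thm:main}, the solidity implicit in the metric increase property is thus unavoidable at the level of generality on $\Omega$ kept in \cite{Uder21}.
\end{remark}

For arbitrary Banach decision spaces, Theorem \ref{thm:mr} combines with Theorems \ref{thm:comp} and \ref{thm:ell} to give the following.

\begin{corollary}[Range of validity of the robust Robinson condition]\label{cor:final}
Let $C$ be generating and not solid. Say that $\CQ$ is sufficient for $(\Omega,C)$ if it implies $\MR$ at the local w-eff.\ solutions of every problem $\VOP$ with this pair, a $C^1$ constraint and a differentiable criterion.

(i) If $\Z$ is a Hilbert space and $\Omega\subseteq\W$ is bounded, then $\CQ$ is sufficient for $(\Omega,C)$ if and only if $\Omega$ is covariance bounded.

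(ii) If $\Z$ is uniformly convex, then $\CQ$ is sufficient for $(\Omega_\alpha,C)$ if and only if $\sum_j\alpha_j^2<\infty$.
\end{corollary}

\end{document}
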